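# Polynomial-Time Robust Regression for Arbitrary Regressor Matrices When Almost All Observations Are Outliers

Claude

*Autonomous unpublished manuscript*

***Abstract*—Efficient regression in the presence of many outliers is known to be possible when the regressor subspace makes a large angle with the sparse vectors, or when the outliers fall at random positions. A training dataset need not have either property. We show that neither is needed under the model of Bayesian robust regression, where the errors are independent centered Gaussians with arbitrary unknown variances. The same holds for all independent symmetric unimodal errors. For every N×D regressor matrix in general position, a polynomial-time algorithm recovers the regression parameters as soon as Õ(√(ND)) observations are clean. All the others may be outliers, of any scale and at adversarially chosen positions. This follows from a prediction bound that assumes nothing about the regressor matrix and is minimax optimal up to logarithmic factors.**

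***Index Terms*—Heteroskedastic noise, leverage points, principal angles, robust regression.**

## I. Introduction

Consider N observations y = Xw + e of an unknown vector w ∈ ℝ^D, where k entries of e are gross errors. Mitra, Veeraraghavan and Chellappa [1] stressed that in regression the matrix X comes from the data and cannot be designed. They measured its quality by θ_k, the smallest angle between a nonzero vector of span(X) and a nonzero k-sparse vector. For X of full column rank, they proved that combinatorial l₀ regression corrects k outliers if θ_{2k} > 0, and that l₁ regression does so if θ_{2k} > cos⁻¹(2/3).

These conditions are far apart. The first holds for almost every matrix when 2k ≤ N − D. A single leverage point can destroy the second. Neither permits outliers to be a majority. The best method in the experiments of [1] was Bayesian robust regression (BRR) [2], [3], which models each error as a centered Gaussian with its own unknown variance. Its analysis was left open.

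We ask what can be achieved in polynomial time under this model when X is arbitrary. The answer is that not knowing the outlier positions costs only Õ(√(ND)) additional clean observations, and that the relevant angle only has to be nonzero. Table I summarizes the comparison. The notation Õ hides logarithmic factors in N and doubly logarithmic factors in the accuracy.

**Table I. Conditions for handling k outliers at arbitrary positions**

| Approach | Outlier values | Condition | Time |
|---|---|---|---|
| Least squares, told the outlier positions | arbitrary | θ_k > 0 | polynomial |
| l₀ regression [1] | arbitrary | θ_{2k} > 0 | combinatorial |
| l₁ regression [1] | arbitrary | θ_{2k} > cos⁻¹(2/3) | polynomial |
| This paper | independent, symmetric unimodal | θ_{k+h} > 0, with h = Õ(√(ND)) | polynomial |

### A. Contributions

- We give a polynomial-time algorithm that tolerates an outlier fraction of 1 − Õ(√(D/N)) on every regressor matrix in general position. In particular, N = Õ(D) observations suffice for any fixed outlier fraction below one.
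- We prove a bound on the prediction error, valid for every matrix and for unknown noise laws that vary from row to row (Theorem II.1). It is minimax optimal up to logarithmic factors.
- When the inliers are noisy too, we show that the size of the principal angle enters only the error bound. There is no threshold angle below which the algorithm stops working.

### B. Prior Work

RANSAC [4] works for general matrices and any outlier fraction, but needs about (N/m)^D trials when there are m inliers. The usual algorithm for least median of squares [5] has the same cost.

A second line of work allows a majority of random outliers but restricts X. Random regressors are treated in [6]–[8]. The closest earlier result is that of d'Orsi, Novikov and Steurer [9]. They show that the Huber estimator succeeds with order √(ND) inliers, for all independent symmetric errors, provided span(X) is *well spread*. This is a quantitative angle condition. Some such condition is needed to estimate w stably from noisy inliers [10], but it is not needed to identify w from exact ones. For a random-design model, Compton and Schramm [11] show that convex M-estimators need order √(ND) exact observations, and give a different estimator that needs about D^{3/4}N^{1/4}. We reach Õ(√(ND)) with no distributional or spreadness assumption on X.

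A third line allows general regressors but restricts the outliers. Robust subspace recovery [12] handles a fraction of about 1/D. The methods of [13], [14] need outliers at random positions and at a rate below one half. In [15] the gross errors are drawn independently of the regressors. The analogous result for sparse regression [16] needs a random support. All the results in [13]–[16] therefore keep the outliers from concentrating on the leverage points. To our knowledge, no published polynomial-time algorithm tolerates a majority of outliers at arbitrary positions on arbitrary matrices, even for Gaussian outliers.

Location estimation with unknown unequal variances is studied in [17]. Risk bounds that are free of design assumptions, but come without an efficient algorithm, are known for ρ-estimators [18].

Our update rule is a robust Kalman filter in the spirit of [19]. Its potential function is that of the online Newton step [20]. Related changes of geometry appear in the rescaled perceptron [21] and in uncertainty-weighted regression [22]. Lemma III.3 uses the median sketch of [23], and Lemma III.4 is a standard symmetrization argument [24]. The new ingredients are a randomized schedule that lets the filter reuse the data without bias, and the proof that this schedule cannot stall.

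### C. Outline of the Paper

Section II gives the model, the algorithm and the results. Section III proves the main theorem. Section IV considers running time and optimality, and Section V lists what remains open.

## II. Robust Regression for Arbitrary Regressor Matrices

We observe

$$y_i=x_i^Tw+e_i,\qquad i=1,\dots,N,\quad N\ge D. \tag{1}$$

The matrix X with rows x_i^T and the vector w are fixed. After discarding zero rows and rescaling, we may assume 0 < ‖x_i‖₂ ≤ 1.

The errors are independent, and each is *symmetric unimodal*. By Khinchine's theorem [25], this means that

$$e_i=\lambda_iU_i, \tag{2}$$

where U_i is uniform on [−1, 1] and λ_i ≥ 0 is a random variable independent of U_i. Examples are e_i = 0 and centered Gaussian, Laplace, Cauchy or uniform errors of any scale. The laws of the e_i are unknown, and may be chosen by an adversary who knows X and w. We write

$$F_i(t)=\Pr(|e_i|\le t).$$

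By (2), F_i(bt) ≤ bF_i(t) for b ≥ 1. The definition of θ_j gives

$$\|u_{A^c}\|_2\ge \sin(\theta_j)\,\|u\|_2\quad\text{for all } u\in\mathrm{span}(X),\ |A|\le j. \tag{3}$$

We say that X is in *general position* if every D rows are linearly independent. In that case θ_j > 0 for all j ≤ N − D.

### A. Why Fixed Weights Are Not Enough

The classical remedy for leverage points is to weight the rows according to X. This cannot give a result of the kind we want.

*Proposition II.1:* Let D divide N. There is an X in general position such that, for any fixed positive weights ω_i, some set T of N/D rows has the following property. If the errors are standard Gaussian on T and zero elsewhere, then with probability at least 1/2 the true parameter does not minimize Σ ω_i|y_i − x_i^T w|.

*Proof:* Repeat each coordinate vector N/D times, and move to general position by changing each entry by at most δ < 1/N. Scale the weights so that the largest is 1. Let it belong to a copy of the jth coordinate vector, and let T consist of all copies of that vector. Optimality in coordinate j requires

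$$\Big|\sum_{i\in T}\omega_i\,\mathrm{sign}(e_i)X_{ij}\Big|\le (N-1)\delta .$$

Flipping the sign of the error on the heaviest row changes the sum by at least 2(1 − δ) > 2(N − 1)δ. Hence the inequality holds for at most one of the two signs. ∎

### B. A Robust Filter With a Randomized Schedule

The algorithm receives a bound R ≥ ‖w‖₂ and a resolution η ∈ (0, R]. It needs no information about the errors. Set

$$S=\lceil\log_2(4R/\eta)\rceil,\quad B=4NS,\quad Q=B^2,\quad L=\lceil 6\log_2Q\rceil+2,\quad \kappa=\tfrac1{16}\sqrt{D/N}.$$

Thus L = O(log(N log(4R/η))). Define levels b_j = R2^{−j} for j = 0, …, S, and note that 4b_S ≤ η. Let c(t) = max(−1, min(1, t)).

The state is an estimate ŵ and a positive definite matrix Σ, initially 0 and R²I. The current *scale* of row i is τ_i = (x_i^TΣx_i)^{1/2}.

**Visiting row i.** Draw a fresh ξ uniformly from [−1/Q, 1/Q], and compute

$$\rho=\frac{y_i-x_i^T\hat w}{\tau_i}+\xi,\qquad \psi=c(\rho)\,\mathbf 1\{|\rho|\le Q\},\qquad \chi=\mathbf 1\{|\rho|\le1\}. \tag{4}$$

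Then update, using the old Σ and τ_i on both right-hand sides:

$$\hat w\leftarrow\hat w+\kappa\psi\,\frac{\Sigma x_i}{\tau_i},\qquad \Sigma^{-1}\leftarrow\Sigma^{-1}+\frac{\kappa\chi}{2}\,\frac{x_ix_i^T}{\tau_i^2}. \tag{5}$$

So a row casts a bounded vote on ŵ, and it reduces the uncertainty only if it agrees with the current prediction. Scales never increase.

**Schedule.** Independently for each row, draw a time t_i uniformly from [0, 1] and a phase φ_i uniformly from {0, …, L − 1}. Also draw t* uniformly from [1/3, 2/3].

1. Call a pair (i, j) *eligible* if t_i ≤ 1/3, j < S, j ≡ φ_i (mod L), and b_j ≤ τ_i < 4b_j. While there is an eligible pair that has not been used, take the first one, mark it as used, and visit row i.
2. Visit once each row with 1/3 < t_i < t*, in increasing order of t_i. Output ŵ.

The first stage does the main work. The second makes the fitted values accurate on most rows.

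### C. Recovery Guarantees

Write Δw = ŵ − w, and let

$$K=C\big(L\sqrt{ND}+L^3D\big),$$

where C is a sufficiently large absolute constant. We begin with exact inliers.

*Corollary II.1:* Suppose that X has full column rank, that e_i = 0 outside a fixed set of k rows, and that θ_{k+h} > 0. With probability at least 1 − K/h,

$$\|\Delta w\|_2\le\epsilon:=\frac{\eta\sqrt N}{\sigma_{\min}(X)\sin\theta_{k+h}} .$$

If in addition all outliers exceed 2ε in magnitude, then least squares on the rows with residual at most ε returns w exactly.

The running time depends on η only through log(1/η), and K only through log log(1/η). An exponentially small angle is therefore harmless. For X in general position with m inliers, we may take h = m − D. The corollary is a special case of our main result.

*Theorem II.1:* For every X, every w with ‖w‖₂ ≤ R, and all independent symmetric unimodal errors, the output of the algorithm satisfies

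$$\mathbb E\,\ell(\hat w)\le K,\qquad\text{where}\quad \ell(\hat w)=\sum_{i:\ |x_i^T\Delta w|>\eta}F_i\big(|x_i^T\Delta w|\big). \tag{6}$$

The loss ℓ judges each fitted value against the noise of its own row. Ignoring errors below η, it is the expected number of rows on which a fresh observation would be at least as close to x_i^T w as the fitted value is.

*Proof of Corollary II.1:* Inliers have F_i ≡ 1. By Markov's inequality, with probability at least 1 − K/h at most h inliers have |x_i^TΔw| > η. Apply (3) to XΔw, with A consisting of these rows and the outliers. This bounds ‖Δw‖₂.

Each residual then differs from e_i by at most ε. Under the additional assumption, the selected rows are exactly the inliers, and these have rank D. ∎

Next we allow noise on the inliers.

*Corollary II.2:* Suppose that X has full column rank, and that outside a fixed set of k rows the errors are Gaussian with variances at most σ². Let η ≤ σ/N, δ ∈ (0, 1), h > 3K/δ, and θ_{k+h} > 0. With probability at least 1 − δ,

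$$\|\Delta w\|_2\le\frac{3\sigma K}{\delta\sqrt h\;\sigma_{\min}(X)\sin\theta_{k+h}} .$$

*Proof:* Inliers have F_i(t) ≥ ½ min(1, t/σ). Let Z be the sum of min(1, |x_i^TΔw|/σ) over the inliers. Then Z ≤ 2ℓ(ŵ) + 1, so Z ≤ 3K/δ < h with probability at least 1 − δ.

Remove the h largest terms of Z. Each remaining term is at most Z/h < 1. On the remaining inliers, therefore, Σ(x_i^TΔw)² ≤ σ²Z²/h. Now apply (3). ∎

For h proportional to N and fixed δ, this is Õ(σ√D)/(σ_min(X) sin θ_{k+h}). Apart from logarithms and the sine, it is the usual bound for least squares without outliers.

## III. Proof of the Main Theorem II.1

Throughout, let

$$v=w-\hat w,\qquad \Phi=v^T\Sigma^{-1}v .$$

Initially Φ ≤ 1. At a visit to row i, put a = x_i^T v/τ_i. Then a² ≤ Φ and ρ = a + e_i/τ_i + ξ. By (5), the visit changes Φ by

$$\Delta\Phi=-2\kappa a\psi+\kappa^2\psi^2+\tfrac\kappa2\chi(a-\kappa\psi)^2\ \le\ \kappa\big(-2a\psi+a^2\chi\big)+2\kappa^2\psi^2. \tag{7}$$

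The dangerous term is a²χ. It is large when an outlier happens to agree with a bad prediction. The first lemma shows that, on average, the vote of the same row pays for it.

*Lemma III.1:* Fix |a| ≤ Q/2 and λ ≥ 0. Let ρ = a + λU + ξ, where U and ξ are independent and uniform on [−1, 1] and [−1/Q, 1/Q]. Define ψ and χ from ρ as in (4), and let G = a 𝔼c(ρ). Then G ≥ 0, and:

1. 𝔼[−2aψ + a²χ] ≤ −G + 4a²/Q.
2. If |a| ≥ 1/2, then Pr(|λU| ≤ |a|) ≤ 16G.
3. If λ = 0, then 𝔼ψ² ≤ 4G + 2Q⁻².

*Proof:* By symmetry, assume a ≥ 0. The variable ζ = λU + ξ has an even density f that is nonincreasing on (0, ∞). In particular, f(t) ≤ 1/(2t).

Let g(t) = 𝔼c(t + ζ). Then g(0) = 0, and g′(t) = Pr(|t + ζ| ≤ 1) is nonincreasing for t ≥ 0. Hence

$$G=a\,g(a)\ge a^2g'(a)=a^2\,\mathbb E\chi\ge0 .$$

The cutoff at Q changes the mean vote by

$$g(a)-\mathbb E\psi=\Pr(Q-a<\zeta\le Q+a)\le \frac{2a}{2(Q-a)}\le\frac{2a}Q .$$

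These two inequalities give the first claim.

For the second, write 2g(a) = 𝔼[c(a + ζ) + c(a − ζ)]. The bracket is always nonnegative, and it is at least c(a) ≥ 1/2 when |ζ| ≤ a. Since |ξ| ≤ a/2,

$$g(a)\ge\tfrac14\Pr(|\zeta|\le a)\ge\tfrac14\Pr(|\lambda U|\le a/2)\ge\tfrac18\Pr(|\lambda U|\le a).$$

Multiply by a ≥ 1/2.

For the third, g(a) = a when a ≤ 1/2, and g(a) ≥ 1/2 otherwise. So G ≥ c(a)²/2, while ψ² ≤ 2c(a)² + 2ξ². ∎

The lemma requires the error to be independent of the current state, but the algorithm visits a row many times. The phases resolve this. They space the visits so far apart in scale that e_i matters in at most one of them.

*Definition III.1:* Row i is *wrong* in a given state if |x_i^T v| ≥ max(|e_i|, τ_i/2). A *mistake* is a visit to a row that is wrong just before the visit. Let M be the total number of mistakes when the second stage is continued up to time 2/3.

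*Lemma III.2:* 𝔼 min(M, N) ≤ 1025√(ND).

*Proof:* Condition on all λ_i, t_i and φ_i. Call a visit to row i

- *early* if λ_i ≤ τ_i/Q³,
- *late* if λ_i > Q³τ_i,
- *critical* otherwise.

The scales at two visits to the same row differ by a factor greater than 2^{L−2} ≥ Q⁶. Thus each row has at most one critical visit. There are at most B visits in total.

*An ideal run.* Modify the algorithm as follows. An early visit uses ρ = a + ξ. A late visit leaves ŵ and Σ unchanged. A critical visit is carried out as usual. The run is halted if Φ exceeds B.

This run reads U_i only at the critical visit to row i. At that visit, U_i is therefore uniform and independent of the past. Lemma III.1 applies conditionally on the past, with λ = 0 at early visits and λ = λ_i/τ_i at critical ones. Put G = 0 at late visits.

Since a² ≤ B and κ ≤ 1/16, we have 4κa²/Q ≤ 1/(4B) and 8κ²G ≤ κG/2. Claims 1 and 3 of Lemma III.1, together with (7), give

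$$\mathbb E[\Delta\Phi\mid\text{past}]\le-\frac\kappa2G+2\kappa^2\,\mathbf 1\{\text{critical}\}+\frac1{2B}.$$

Summing over the visits,

$$\mathbb E\,\Phi_{\rm end}+\frac\kappa2\,\mathbb E\sum G\ \le\ 1+2\kappa^2N+\frac12\ \le\ 2D. \tag{8}$$

Hence the run is halted with probability at most 2D/B.

Let M′ count the early visits with |a| ≥ 1/2 and the critical visits that are mistakes. By claim 2 and (8),

$$\mathbb EM'\le16\,\mathbb E\sum G\le 64D/\kappa=1024\sqrt{ND}.$$

*Coupling with the real run.* As long as the runs agree, give them the same ξ at critical visits. At an early visit, give the ideal run the value ξ + e_i/τ_i, reduced modulo 2/Q into [−1/Q, 1/Q]. This value is uniform given the past and all the errors, so the ideal run has the correct law. Since |e_i|/τ_i ≤ Q⁻³, the two runs compute different values of ρ with probability at most Q⁻².

Except with probability N/Q, all |U_i| ≥ 1/Q. In that case a late visit has |e_i| > Q²τ_i, while |a| ≤ √B. So |ρ| > Q, and the real run also leaves the state unchanged. Such a visit is not a mistake.

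Consequently M ≤ M′ outside an event of probability at most

$$2D/B+B/Q^2+N/Q\le D/N .$$

This event contributes at most D ≤ √(ND) to 𝔼 min(M, N). ∎

It remains to show that the first stage does not stop too soon. For a fixed Σ, about a 1/L fraction of the rows is in phase. However, the final Σ depends on the phases, and it has order D² parameters. A direct union bound would need D² inliers. The next lemma shows that, up to constant factors, the scales have only Õ(D) degrees of freedom.

We use the standard fact that the points of ℝ^D have at most (n + 1)^D membership patterns with respect to n closed halfspaces.

*Lemma III.3:* There is a set 𝒩 ⊂ {0, …, S}^N, depending only on X, R and S, with ln|𝒩| = O(DL²) and the following property. For every Σ with 0 ≺ Σ ⪯ R²I, some j ∈ 𝒩 satisfies, for all i,

$$\tau_i<4b_{j_i},\qquad\text{and}\qquad \tau_i\ge b_{j_i}\ \text{ if } j_i<S. \tag{9}$$

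*Proof:* Let r be the least odd integer above 42 ln(2N). Given g₁, …, g_r ∈ ℝ^D, let m_i be the median of |x_i^T g₁|, …, |x_i^T g_r|. Let j_i be the least j with b_j ≤ m_i, or S if there is none. Let 𝒩 consist of all vectors j obtained in this way.

The vector j is determined by the membership of g₁, …, g_r in the halfspaces {±x_i^T g ≥ b_j}, of which there are at most B. Hence |𝒩| ≤ (B + 1)^{Dr}.

Given Σ, draw g₁, …, g_r independently from the centered Gaussian law with covariance Σ. Each |x_i^T g_l| falls below τ_i/2 with probability less than 0.39, and above τ_i with probability less than 0.39. By Hoeffding's inequality, some m_i lies outside [τ_i/2, τ_i] with probability at most 2N exp(−0.0242r) < 1.

So there is a choice with τ_i/2 ≤ m_i ≤ τ_i ≤ R for all i. By construction m_i < 2b_{j_i}, and b_{j_i} ≤ m_i when j_i < S. This gives (9). ∎

*Lemma III.4:* Let Z₁, …, Z_N be independent, and let h_{α,i} be {0, 1}-valued functions indexed by a parameter α. Suppose that, for any two realizations z and z′, the vector (h_{α,i}(z_i), h_{α,i}(z′_i))_{i≤N} takes at most H values as α varies. Then the counts n_α = Σ_i h_{α,i}(Z_i) satisfy

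$$\mathbb E\sup_\alpha\,(\mathbb E n_\alpha-3n_\alpha)\le2\ln H .$$

*Proof:* Let n′_α be the count for an independent copy Z′. By Jensen's inequality, it suffices to show that

$$\mathbb E\sup_\alpha\exp\big((n'_\alpha-3n_\alpha)/2\big)\le H.$$

Swap each pair (Z_i, Z′_i) independently with probability 1/2, which preserves the law. Condition on the pairs before swapping, and bound the supremum by the sum over the at most H patterns. For a fixed pattern, the expectation over the swaps is a product. Its factors are 1, e⁻¹, or (e^{1/2} + e^{−3/2})/2, and none exceeds 1. ∎

*Proof of Theorem II.1:* Let Σ* and τ_i* be the matrix and the scales at the end of the first stage. Choose j* ∈ 𝒩 satisfying (9) for Σ*, and write β_i = b_{j_i*}. From now on v = w − ŵ refers to the output.

Since 4b_S ≤ η, a row with η < |x_i^T v| < 4β_i has j_i* < S. For such a row, F_i(|x_i^T v|) ≤ 16F_i(β_i/4). Therefore

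$$\ell(\hat w)\le16A_1+A_2,\qquad A_1=\sum_{i:\,j_i^*<S}F_i(\beta_i/4),\qquad A_2=\sum_{i:\,|x_i^Tv|\ge4\beta_i}F_i(|x_i^Tv|). \tag{10}$$

We bound both terms using Lemma III.4 with Z_i = (e_i, t_i, φ_i).

*The term A₁.* For j ∈ 𝒩, let n_j count the rows with

$$j_i<S,\qquad t_i\le\tfrac13,\qquad \varphi_i\equiv j_i \pmod L,\qquad |e_i|\le b_{j_i}/4 .$$

For fixed j, its mean is (3L)⁻¹ Σ_{i: j_i<S} F_i(b_{j_i}/4). Hence

$$\mathbb EA_1\le3L\big(3\,\mathbb E n_{j^*}+2\ln|\mathcal N|\big). \tag{11}$$

Consider a row counted by n_{j*}. By (9), the pair (i, j_i*) is eligible at the end of the first stage, so it has been used. At that visit β_i ≤ τ_i < 4β_i, and so |e_i| ≤ τ_i/4. There are two cases.

- If χ = 0, then |a| > 1 − 1/4 − 1/Q ≥ 1/2, and the visit was a mistake. At most min(M, N) rows are of this kind.
- If χ = 1, then the visit added to Σ⁻¹ a matrix at least (κ/32) x_i x_i^T/(τ_i*)², because τ_i < 4β_i ≤ 4τ_i*. This contributes at least κ/32 to tr(Σ*(Σ*)⁻¹) = D. At most 32D/κ = 512√(ND) rows are of this kind.

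Lemma III.2 now gives 𝔼n_{j*} = O(√(ND)). By (11),

$$\mathbb EA_1=O\big(L\sqrt{ND}+L^3D\big).$$

*The term A₂.* For j ∈ 𝒩 and u ∈ ℝ^D, let n_{j,u} count the rows with

$$t_i>\tfrac23,\qquad |x_i^Tu|\ge\max(|e_i|,\,4b_{j_i}).$$

For fixed (j, u), its mean is one third of the sum of F_i(|x_i^T u|) over the rows with |x_i^T u| ≥ 4b_{j_i}. On two realizations there are at most |𝒩|(4N + 1)^D patterns. Hence

$$\mathbb EA_2\le9\,\mathbb E n_{j^*,v}+O(DL^2). \tag{12}$$

Scales never increase and τ_i* < 4β_i, so every row counted by n_{j*,v} is wrong in the output state.

Let p_i(t) be the probability that row i is wrong at time t of the second stage, in a run that never visits row i. Up to time t_i, the actual run coincides with that run whenever t_i > 1/3. Since t_i and t* are independent and uniform,

$$\Pr\big(t_i>\tfrac23,\ i\text{ wrong at output}\big)=\frac13\cdot3\int_{1/3}^{2/3}p_i(t)\,dt .$$

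The same integral is the probability that row i causes a mistake in the second stage, continued to time 2/3. That stage has at most min(M, N) mistakes. Summing over i and using Lemma III.2,

$$\mathbb E n_{j^*,v}\le\mathbb E\min(M,N)=O(\sqrt{ND}).$$

Thus 𝔼A₂ = O(√(ND) + DL²). Substituting both bounds in (10) proves (6). ∎

## IV. Computational Complexity and Optimality

### A. Computational Complexity

We count operations in exact real arithmetic, including square roots and uniform random draws. By the Sherman–Morrison formula, the second update in (5) is

$$\Sigma\leftarrow\Sigma-\frac{\kappa\chi}{2+\kappa}\,\frac{\Sigma x_ix_i^T\Sigma}{\tau_i^2}.$$

One visit, including the update of all N scales, costs O(ND) operations. There are at most NS visits, so the total cost is O(N²D log(2R/η)). It does not depend on the number or size of the outliers.

If X has rational entries, then σ_min(X) and sin θ_j are either zero or at least exponentially small in a polynomial of the input length. Corollary II.1 then gives any accuracy ε in time polynomial in that length and log(R/ε). The algorithm never computes a principal angle.

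### B. Optimality

The rate in Theorem II.1 cannot be improved by more than logarithmic factors, even with unlimited computation. Let X repeat each coordinate vector N/D times, and let the errors be standard Gaussian. Choose the coordinates of w independently and uniformly from {−δ, δ}, where δ = ½√(D/N), and take η < δ.

Any estimator gets each sign wrong with probability at least 0.3, and its error in that coordinate is then at least δ. Since F_i(δ) ≥ δ/2, every estimator has 𝔼ℓ ≥ 0.075√(ND).

The angle condition in Corollary II.1 is necessary up to the additive term h. If θ_k = 0, some nonzero Xu is supported on k rows. With Gaussian outliers on those rows, the parameters w and w + u give mutually absolutely continuous laws for y, so neither can be recovered exactly at every such shift. Finally, at least D inliers are always needed. For a fixed outlier fraction, N = Õ(D) is therefore optimal up to logarithmic factors.

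## V. Discussion

In [1], moving from combinatorial search to a polynomial-time algorithm meant replacing a nonzero principal angle by a large one. Under the error model of Bayesian robust regression, this price need not be paid. A nonzero angle suffices, outliers may occupy the leverage points, and they may make up almost all of the data. The size of the angle matters only for the amplification of inlier noise.

The result has limits. It concerns the BRR model and a new algorithm, and does not analyze the marginal likelihood iteration of [2], [3]. The errors must be centered, which excludes the uniform replacement outliers used in the experiments of [1]. We have not optimized the constants or tested the algorithm empirically.

Two questions seem natural. The first is whether Õ(√(ND)) inliers suffice on arbitrary matrices for all symmetric errors, since Lemma III.1 uses unimodality in an essential way. The second is whether the threshold D^{3/4}N^{1/4}, attained for random regressors in [11], can be attained for every matrix in general position.
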